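# Dose–Response Estimation under a Locally Correct Parametric Model: Sharp Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Summary.** A parametric dose–response model may be right over most of the dose range and wrong elsewhere. We determine what such a model is worth when the places where it fails are unknown. Binary responses are observed at $n$ equally spaced doses in $[0,1]$. The true curve is either monotone (in which case $s=1$) or Hölder of order $s\ge1$. It coincides with a member of a regular parametric family, such as the probit, outside at most $K$ intervals of total length at most $\varepsilon\le\varepsilon_0<1/2$. We find the minimax mean squared error, up to constants and uniformly in $\varepsilon$ and $K$, both for the parameter and for the curve on the set where the model holds. The parametric rate is attainable if and only if $\min\{\varepsilon K,\varepsilon^2n^{1/(2s+1)}\}$ stays bounded. For monotone curves with $\varepsilon$ fixed and $K$ unrestricted, the rate is $n^{-2/3}(\log n)^{-4/3}$. For fixed $\varepsilon$, no nonrandom choice of doses improves the rate. In contrast, a one-stage randomized design with replication attains the rate $1/n$ without monotonicity or smoothness.

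**Key words:** Dose–response curve; Effective dose; Minimax rate; Model misspecification; Polynomial approximation; Randomized design.

## 1. Introduction

In a quantal dose–response study, a subject given dose $x$ responds with probability $p(x)$. The usual targets are the curve $p$ and the effective doses $\mathrm{ED}_\alpha=p^{-1}(\alpha)$. A correct probit or logit model gives mean squared errors of order $1/n$ and supports extrapolation. Monotonicity alone gives errors of order $n^{-2/3}$ and says little outside the observed range.

Mixtures of parametric and nonparametric fits aim at the benefits of both (Olkin and Spiegelman, 1987; Nottingham and Birch, 2000). Yuan and Yin (2011) let the mixing weight vary with the dose, on the ground that a model which fails globally may still describe parts of the curve. Their asymptotic theory distinguishes only a correct model from a misspecified one. It leaves open the question that motivates local weights: if the model holds on an unknown part of the dose range, how much parametric accuracy can any method recover there?

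We answer this question when the model holds on a fraction of the range bounded away from and above one half. A bounded number of faulty regions costs nothing in rate. If their number is unrestricted, a probit model that is exactly right on 99% of the range improves on the monotone rate by just the factor $(\log n)^{4/3}$. One formula covers these two cases and everything between them. We also show that the loss comes from fixing the doses: no fixed design avoids it, and a suitable randomized design does.

Departures from a parametric model are commonly restricted in size, as in Sacks and Ylvisaker (1978) or, for a fixed predictor, Zhou (2026). Parametrically guided smoothers use the model to reduce bias (Lee et al., 2020). Mallik et al. (2011) estimate the point at which a curve leaves a flat baseline. Here the departure is restricted by the measure of its support, which may have many components.

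The closest work concerns the empirical null in multiple testing, where a common normal mean is estimated after some observations have been shifted (Jin and Cai, 2007; Carpentier et al., 2021). Kotekal and Gao (2025) obtained the sharp rate for that problem by a Fourier method. The part of our rate that involves $K$ is the regression counterpart of their result. We also use polynomial approximation and moment matching, as developed for nonsmooth functionals by Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011).

Combining the Fourier method with a single bandwidth leads to the squared rate $(n\log n)^{-2s/(2s+1)}$, familiar from estimation of the $L_1$ norm (Han, Jiao, and Mukherjee, 2020). That rate is not optimal here. Our main technical contribution is a correction across scales that gains a further factor $(\log n)^{2/(2s+1)}$, even for discontinuous monotone curves, and thereby meets the lower bound.

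Section 2 states the results, and Section 3 describes the estimator. Section 4 applies the results to effective doses, and Section 5 concludes. All proofs are in the Appendices.

## 2. Locally Correct Parametric Models

### 2.1 *Minimax Rate*

We observe independent $Y_l\sim\text{Bernoulli}\{p(x_l)\}$ at the doses $x_l=l/n$, $l=1,\dots,n$. The symbol $|\cdot|$ denotes Euclidean norm or Lebesgue measure. The parametric curves are $p_\theta=p(\cdot,\theta)$, where $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. We assume throughout:

- **(C1)** $p(x,\theta)$ is infinitely differentiable on $[0,1]\times\mathbb R^d$. For $\theta\in\Theta$, it takes values in $(0,1)$ and has a positive derivative in $x$.
- **(C2)** $\sup_{\theta\ne\vartheta\in\Theta}\big|\{x:|p_\theta(x)-p_\vartheta(x)|\le t|\theta-\vartheta|\}\big|\to0$ as $t\to0$.

The probit and logit models $F(\theta_1+\theta_2x)$, with $\theta_2>0$ on $\Theta$, satisfy both conditions. For (C2), note that $|p_\theta(x)-p_\vartheta(x)|$ is at least a constant times $|\theta_1-\vartheta_1+(\theta_2-\vartheta_2)x|$.

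For a curve $p:[0,1]\to[0,1]$ and $\theta\in\Theta$, put
$$g=p-p_\theta,\qquad A=\{x:g(x)=0\},\qquad B=[0,1]\setminus A.$$
We work under one of two shape conditions.

- **(M)** $p$ is nondecreasing. In this case set $s=1$.
- **(H)** For given $s\ge1$ and $L>0$, the derivatives of $g$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and the last is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

Let $\mathcal P(\varepsilon,K)$ consist of the pairs $(p,\theta)$ that satisfy the chosen condition and for which $B$ is covered by at most $K$ intervals of total length at most $\varepsilon$. For $K=\infty$ we require only $|B|\le\varepsilon$. When $\varepsilon<1/2$, (C2) implies that $p$ determines $\theta$.

Define $D_1=\varepsilon K$, $D_2=\varepsilon^2n^{1/(2s+1)}$, and
$$R_n(\varepsilon,K)=\frac1n\left[1+\min\left\{\frac{D_1}{\log(e+D_1)},\ \frac{D_2}{\{\log(e+D_2)\}^{(2s+2)/(2s+1)}}\right\}\right]. \tag{1}$$
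The first term of the minimum is infinite if $K=\infty$. We fix $\varepsilon_0<1/2$. Unless stated otherwise, the positive constants $c$, $C$, and $n_0$ depend only on the parametric model, $\varepsilon_0$, $s$, and $L$.

**THEOREM 1:** *Assume (C1), (C2), and either (M) or (H). For all $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$, and $1\le K\le\infty$,*
$$cR_n(\varepsilon,K)\le\inf_{\hat\theta}\sup_{\mathcal P(\varepsilon,K)}\mathrm E|\hat\theta-\theta|^2\le CR_n(\varepsilon,K).$$
*For $K=\infty$, a single estimator that does not depend on $\varepsilon$ attains the upper bound for all $\varepsilon\le\varepsilon_0$.*

The proof is in Appendices C and D. It follows that root-$n$ estimation is possible exactly when $\min(D_1,D_2)$ is bounded. For fixed $\varepsilon$, the risk grows like $K/(n\log K)$ as $K$ increases, until it levels off at
$$n^{-2s/(2s+1)}(\log n)^{-(2s+2)/(2s+1)}.$$

### 2.2 *Local Semiparametric Estimator*

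Take any band, contained in $[0,1]$, that covers the whole of $p$ with probability at least $1-1/n$ throughout the class. Let $\tilde p(x)$ be its midpoint and $b(x)$ its half-width. Under (H), the usual kernel band has $b$ of order $(\log n/n)^{s/(2s+1)}$. With $\hat\theta$ attaining the upper bound of Theorem 1, define
$$\hat p(x)=\pi(x)p(x,\hat\theta)+\{1-\pi(x)\}\tilde p(x),\qquad \pi(x)=\min\left\{1,\frac{b(x)}{|p(x,\hat\theta)-\tilde p(x)|}\right\}, \tag{2}$$
where $\pi(x)=1$ if the denominator vanishes. This is a local mixture of the form proposed by Yuan and Yin (2011), with a different weight and a different parametric fit.

**THEOREM 2:** *Under the conditions of Theorem 1, uniformly over $\mathcal P(\varepsilon,K)$, the estimator (2) satisfies*
$$\mathrm E\sup_{x\in A}\{\hat p(x)-p(x)\}^2\le CR_n(\varepsilon,K),$$
*and $|\hat p-p|\le2b$ on all of $[0,1]$ with probability at least $1-1/n$. Conversely, every curve estimator $\check p$ satisfies*
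$$\sup_{\mathcal P(\varepsilon,K)}\mathrm E\int_A(\check p-p)^2\,dx\ge cR_n(\varepsilon,K).$$

The proof is in Appendix E. In terms of rates, a local mixture thus extracts all the accuracy available where the model holds, while keeping the accuracy of the band elsewhere.

### 2.3 *Fixed and Randomized Doses*

**THEOREM 3:** *Assume (C1) and (C2), and let $n\ge n_0$.*

*(a) Under (M) or (H), the lower bound of Theorem 1 holds for every nonrandom choice of $x_1,\dots,x_n\in[0,1]$, with ties allowed. The constant $c$ may then depend on $\varepsilon$, but not on $K$ or the doses.*

*(b) There are a randomized design with at most $n$ subjects, drawn before any response is seen, and an estimator such that $\mathrm E|\hat\theta-\theta|^2\le C/n$ for every $\theta\in\Theta$ and measurable $p$ with $|B|\le\varepsilon_0$. The expectation includes the randomization.*

The design in (b) is simple. For each level $j$ from a fixed $j_0$ up to $\lfloor\log_4n\rfloor$, divide the range into $2^j$ equal strata. Draw one dose uniformly from each stratum, independently, and give it to $\lfloor n4^{-j}\rfloor$ subjects. The coarse levels are precise but occasionally misleading, and the fine levels guard against their failure. The proofs are in Appendices D and E.

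## 3. Estimation Procedure

Consider the Fejér kernel
$$\chi(t)=\int_{-1}^1(1-|\xi|)e^{\mathrm i\xi t}\,d\xi=\left\{\frac{\sin(t/2)}{t/2}\right\}^2 .$$
The integral $\int\chi\{\omega(p-p_\vartheta)\}\,dx$ measures how much of the curve lies within about $1/\omega$ of $p_\vartheta$. We maximize an estimate of it. This requires estimates of $e^{\mathrm i\lambda p(x)}$ for $|\lambda|\le\omega$. They may be very noisy, since they are averaged over $x$, but their bias must be controlled.

We write the curve as a coarse local average plus differences between successively finer averages. The fine differences are hard to estimate. However, they are typically small, and for a monotone curve they are nearly one-signed. They therefore lie near an endpoint of their range, where a polynomial of low degree can follow a rapid oscillation.

**LEMMA 1:** *There are absolute constants $c_0,C_0>0$ with the following property. For integers $k,m\ge1$ and real $|\Omega|\le k$, there is a complex polynomial $P$ of degree at most $C_0(k/m+m^2)$, with coefficients continuous in $\Omega$, such that*
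$$|P(v)|\le1+1/m,\qquad|P(v)-e^{\mathrm i\Omega v}|\le C_0m^2|v|\qquad(-c_0/m^2\le v\le1).$$

Put $\gamma=(1-2\varepsilon_0)/9$. Let $\kappa$ be a polynomial with $\int_0^1\kappa=1$ and $\int_0^1u^m\kappa(u)\,du=0$ for integers $1\le m<s$, taking $\kappa=1$ when $s=1$. Define
$$S_tf(x)=\int_0^1\kappa(u)f(x+tu)\,du.$$
From the subjects whose indices form one residue class modulo $q$, the *kernel estimate* of $S_tp(x)$ is $\sum w_lY_l$, where
$$w_l=\frac q{nt}\,\kappa\Big(\frac{x_l-x}t\Big)1\{x<x_l\le x+t\}.$$

The tuning parameters are an integer $1\le k\le\log n$ and a bandwidth $h$. A large constant $\Lambda\ge1$ and a small constant $\bar h\le\gamma/3$ are fixed in the proofs. Set
$$a=\Lambda\sqrt{k/(nh)},\qquad\omega=k/a,\qquad X=[h,1-2h],\qquad h_j=2^{-j}h.$$
The procedure has two versions.

- The *plain* version uses $n^{-1/2}\le h\le\bar h\varepsilon/K$ and $J=0$.
- The *corrected* version uses $h=(k/n)^{1/(2s+1)}$, so that $a=\Lambda h^s$, and $J=\lceil\log_2k\rceil$.

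Split the subjects into five groups by index modulo 5. For $x\in X$ and $|\lambda|\le\omega$, proceed as follows.

1. Let $y(x)$ be the kernel estimate of $S_hp(x)$ from group 1. Choose $\tilde\theta\in\Theta$ to minimize over $\vartheta$ the smallest $t$ for which $|\{x\in X:|y(x)-S_hp_\vartheta(x)|\le t\}|\ge1/2+\gamma$. This is a variant of least median regression (Rousseeuw, 1984). Put $r=p-p_{\tilde\theta}$ and $Z_l=Y_l-p_{\tilde\theta}(x_l)$.

2. Let $\bar Z$ be the mean of the group 2 residuals with doses in $(x,x+h]$. With the group 3 weights at bandwidth $h$, put
$$U_x(\lambda)=e^{\mathrm i\lambda\bar Z}\prod_l\{1+\mathrm i\lambda w_l(Z_l-\bar Z)\}.$$

3. For $1\le j\le J$, let $P_j$ be the polynomial of Lemma 1 with $m=m_j=\lceil2^{j/4}\rceil$ and $\Omega=-\lambda a$. Let $k_j$ be its degree bound, rounded up. Split group 4 into $M=\sum_jk_j$ residue classes modulo $5M$, and assign $k_j$ of them to level $j$. The residuals in each of these classes give a kernel estimate of
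$$v_j=\{S_{h_{j-1}}r(x)-S_{h_j}r(x)\}/a.$$
Form $\hat P_j$ by replacing each power $v^\nu$ in $P_j$ by the product of the first $\nu$ of these estimates.

4. In the corrected version under (M), let $\hat\Delta_x$ be the mean group 5 response on $[x+h,x+2h]$ minus that on $[x-h,x]$, and put $G_x=1\{\hat\Delta_x\le a/2\}$. In all other cases put $G_x=1$.

5. Put $T_x(\lambda)=G_xU_x(\lambda)\prod_j\hat P_j$. Let $\hat\theta$ maximize, over $\vartheta\in\Theta$ with $|\vartheta-\tilde\theta|\le a$,
$$\hat Q(\vartheta)=\mathrm{Re}\int_X\int_{-1}^1(1-|\xi|)\,T_x(\xi\omega)\,e^{-\mathrm i\xi\omega\{p_\vartheta(x)-p_{\tilde\theta}(x)\}}\,d\xi\,dx.$$

Write $\|V\|_4=(\mathrm E|V|^4)^{1/4}$.

**PROPOSITION 1:** *Under the conditions of Theorem 1, there is a constant $C_1\ge1$ such that both versions satisfy, uniformly over $\mathcal P(\varepsilon,K)$,*
$$\left\|\left(|\hat\theta-\theta|-\frac{C_1\varepsilon}{\sqrt{knh}}\right)_+\right\|_4\le\frac{e^{C_1k}}{\sqrt n}.$$

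The proof is in Appendix B. Increasing $k$ reduces the bias polynomially and inflates the noise exponentially. This is the source of the logarithms in (1).

## 4. Application to Effective Doses

For a probit or logit model, the effective dose is $\mathrm{ED}_\alpha(\theta)=\{F^{-1}(\alpha)-\theta_1\}/\theta_2$. If it lies in $A$, it is also an effective dose of the true curve. If it lies outside $[0,1]$, it is the model-based extrapolation.

For fixed $\alpha$ this function is Lipschitz on $\Theta$, and the lower bound in Appendix D can be obtained by moving $\theta_1$ alone. Theorems 1 and 3 therefore hold for $\mathrm{ED}_\alpha(\theta)$. For a monotone true curve they give the following rates.

| Set on which the model fails | Doses | Order of the mean squared error |
|---|---|---|
| A fixed number of intervals, $\varepsilon\le\varepsilon_0$ | Equally spaced | $n^{-1}$ |
| Arbitrary, $\varepsilon=O(n^{-1/6})$ | Equally spaced | $n^{-1}$ |
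| Arbitrary, $\varepsilon=n^{-\beta}$ with $0<\beta<1/6$ | Equally spaced | $n^{-2/3-2\beta}(\log n)^{-4/3}$ |
| Arbitrary, fixed $\varepsilon<1/2$ | Best nonrandom design | $n^{-2/3}(\log n)^{-4/3}$ |
| Arbitrary, fixed $\varepsilon<1/2$ | Randomized | $n^{-1}$ |

## 5. Conclusions

With equally spaced doses, the value of a locally correct model is governed by $\varepsilon K$ and $\varepsilon^2n^{1/(2s+1)}$. The least favorable curves have many small departures, which together imitate a change in the parameter. Randomized replication prevents this imitation.

The results concern rates. We have not optimized the constants or studied the estimator of Section 3 numerically. The estimator adapts to $\varepsilon$ when $K=\infty$; adaptation to $K$ and $s$ is not established. The behavior as $\varepsilon$ approaches $1/2$ also remains open.

## Appendix A: Two Lemmas

*Proof of Lemma 1.* Let $y(v)=\sin^2(m\arcsin\sqrt v)$. This is the polynomial $\{1-\mathcal T_m(1-2v)\}/2$, where $\mathcal T_m$ is the Chebyshev polynomial of degree $m$, and it maps $[0,1]$ into $[0,1]$. For complex arguments, $|\arcsin z|\le\pi|z|/2$ when $|z|\le1$, and $|\sin z|\le2|z|$ when $|z|\le\pi/2$. Hence $|y(v)|\le\pi^2m^2|v|$ for $|v|\le m^{-2}$.

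The function
$$H(y)=\exp\{\mathrm i\Omega\sin^2(m^{-1}\arcsin\sqrt y)\}$$
is analytic in the unit disc and bounded there by $e^\beta$, where $\beta=\pi^2k/m^2$. It has modulus one on $[0,1]$. Also $H\{y(v)\}=e^{\mathrm i\Omega v}$ near zero, and hence for all $|v|<(\pi m)^{-2}$.

Choose a positive integer $N\le C(\beta+m)$ with $2(N+1)e^\beta2^{-N}\le1/(4m)$. Let $H_N$ be the Taylor polynomial of $H$ of degree $N$. Cauchy's estimates give
$$|H_N-H|\le|y|/(4m)\quad(|y|\le1/2),\qquad|H_N|\le(N+1)e^\beta\quad(0\le y\le1).$$
Let
$$\Gamma(y)=\sum_{\nu\le2N}\binom{8N}\nu y^\nu(1-y)^{8N-\nu}.$$
Then $0\le\Gamma\le1$ on $[0,1]$, and $\Gamma\le e^{-N}$ on $[1/2,1]$ by Hoeffding's inequality. For $|y|\le2^{-10}$, we have $|1-\Gamma|\le2^{16N}|y|^{2N+1}\le2^{-4N}|y|$.

Take $P(v)=(H_N\Gamma)\{y(v)\}$, of degree at most $9Nm$, and $c_0=2^{-10}/\pi^2$. Considering $y\le1/2$ and $y\ge1/2$ separately gives $|P|\le1+1/m$ on $[0,1]$. For real $|v|\le c_0/m^2$, the bounds above give $|P(v)-e^{\mathrm i\Omega v}|\le|y(v)|/m$, which proves both claims there. On the rest of $[0,1]$ the error is at most $3\le3m^2v/c_0$. ∎

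**LEMMA 2:** *Let $f_\vartheta$, $\vartheta\in\Theta$, be functions on a subset of $[0,1]$ of measure exceeding $1/2+\gamma$, with*
$$|(f_\vartheta-f_{\vartheta'})-(p_\vartheta-p_{\vartheta'})|\le Ch|\vartheta-\vartheta'|.$$
*For a function $y$, let $q(\vartheta)$ be the smallest $t$ with $|\{|y-f_\vartheta|\le t\}|\ge1/2+\gamma$, and let $\tilde\theta$ minimize $q$. If $h\le\bar h$ and $\bar h$ is small enough, then $|\tilde\theta-\theta|\le Cq(\theta)$ for every $\theta\in\Theta$.*

*Proof.* The minimizer exists because $q$ is Lipschitz. Both $|y-f_\theta|$ and $|y-f_{\tilde\theta}|$ are at most $q(\theta)$ on a common set of measure at least $2\gamma$. By (C2), this set contains a point where $|p_\theta-p_{\tilde\theta}|\ge c|\tilde\theta-\theta|$. Evaluating there gives $(c-Ch)|\tilde\theta-\theta|\le2q(\theta)$. ∎

## Appendix B: Proof of Proposition 1

In the smallness requirements on $1/\Lambda$ below, the constants do not depend on $\Lambda$. We first fix $\Lambda$ to meet these requirements and then choose $n_0$. For $n\ge n_0$, both versions have
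$$n^{-1/2}\le h\le\bar h,\qquad a\le1\le\omega,\qquad nh_J\ge5\max(M,2).$$

The functions $g$ and $r$ are bounded and have total variation at most $C$. A kernel estimate from a class modulo $q$ at bandwidth $t$ therefore has bias at most $Cq/(nt)$, by the Riemann sum bound for functions of bounded variation. By Hoeffding's inequality it is sub-Gaussian with variance factor $Cq/(nt)$. Moreover, for $t\le h$,
$$\int_X|S_tf-f|\,dx\le Ct^s\qquad(f=g\text{ or }r). \tag{B.1}$$
Under (M) this follows from the variation bound. Under (H) it holds pointwise, by Taylor's theorem.

### B.1 *The pilot estimate*

Outside a set of measure at most $\varepsilon+\gamma$, we have $|S_hg|\le C\sqrt{k/(nh)}$. In the plain version, this is because $S_hg$ vanishes outside a set of measure $\varepsilon+Kh$. In the corrected version, it follows from (B.1) and Markov's inequality.

Let $\mu$ be the measure of the set of $x\in X$ where $|y(x)-\mathrm Ey(x)|>u/\sqrt{nh}$. Each such event has probability at most $2e^{-cu^2}$, and the events at $x,x+h,x+2h,\dots$ are independent. Since $\mu/h$ is an average of counts over such progressions, Jensen's inequality gives $\mathrm E\exp(cu^2\mu/h)\le3^{1/h}$. Thus
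$$\Pr(\mu>\gamma)\le3^{1/h}e^{-c\gamma u^2/h}.$$

Since $1-3h-\varepsilon-2\gamma\ge1/2+\gamma$, Lemma 2 gives $|\tilde\theta-\theta|\le C(u+\sqrt k)/\sqrt{nh}$ when $\mu\le\gamma$. For large $\Lambda$ it follows that $\Pr(|\tilde\theta-\theta|>ta)\le e^{-t^2k/h}$ for all $t\ge1$. When $|\tilde\theta-\theta|>a$, we have $|\hat\theta-\theta|\le2|\tilde\theta-\theta|$. Hence
$$\mathrm E\big[|\hat\theta-\theta|^4;\ |\tilde\theta-\theta|>a\big]\le Ca^4e^{-k/h}\le C\Lambda^4/n^2. \tag{B.2}$$
From now on we condition on group 1 and assume that $|\tilde\theta-\theta|\le a$. Then $r-g=p_\theta-p_{\tilde\theta}$ has Lipschitz constant at most $Ca$.

### B.2 *The coarse factor*

Since $\lambda^2\sum w_l^2\le C\omega^2/(nh)\le Ck$, we have $|U_x|\le e^{Ck}$. Given $\bar Z$, the mean of $U_x$ is $e^{\mathrm i\lambda\bar Z}\prod(1+\mathrm it_l)$, where $t_l=\lambda w_l\{r(x_l)-\bar Z\}$. The inequality $|(1+\mathrm it)e^{-\mathrm it}-1|\le t^2/2$ gives
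$$\Big|\prod_l(1+\mathrm it_l)e^{-\mathrm it_l}-1\Big|\le e^{\sum t_l^2/2}-1\le e^{Ck}\max_l|r(x_l)-\bar Z|^2,$$
where $l$ ranges over the window. Also $\lambda\bar Z+\sum t_l=\lambda S_hr(x)+O\{\omega/(nh)\}$.

Let $o_x$ be the oscillation of $r$ on $[x,x+h]$. Using $(nh)^{-1}\le h$ and the variation bound, we obtain
$$|\mathrm EU_x(\lambda)-e^{\mathrm i\lambda S_hr(x)}|\le e^{Ck}(o_x+\sqrt h),\qquad\int_Xo_x\,dx\le Ch. \tag{B.3}$$

### B.3 *The corrections*

This subsection concerns only the corrected version. Since $m_j^3\le16k$, we have $k_j\le Ck2^{-j/4}$. Therefore
$$M\le Ck,\qquad\sum_jjk_j\le Ck. \tag{B.4}$$
A polynomial of degree at most $k_j$ that is bounded by 2 on $[0,1]$ has coefficients whose moduli sum to at most $C^{k_j}$. This follows by expanding it in the polynomials $\mathcal T_\nu(2v-1)$.

Let $\tau_x=\mathrm EG_x$. Under (H), $\tau_x=1$ and $|v_j|\le C2^{-j}/\Lambda$, and we put $\bar v_x=1$. Under (M), put $\Delta_x=\mathrm E\hat\Delta_x$ and $\bar v_x=\max(1,\Delta_x/a)$. Monotonicity gives
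$$0\le S_{h_{j-1}}p(x)-S_{h_j}p(x)\le\Delta_x\le p(x+2h)-p(x-h).$$
The corresponding difference for $p_{\tilde\theta}$ lies in $[0,Ch_j]$. In both cases, for large $\Lambda$,
$$-c_0/m_j^2\le v_j\le\bar v_x .$$

Under (M), Hoeffding's inequality gives
$$\tau_x\le\exp(-c\Lambda^2k\bar v_x^2)\quad\text{if }\bar v_x>1, \tag{B.5}$$
and $1-\tau_x\le e^{-c\Lambda^2k}$ if $\Delta_x\le a/4$. Since $\int_X\Delta_x\,dx\le3h$, the set where $\Delta_x>a/4$ has measure at most $12/\Lambda$. Thus, for large $\Lambda$,
$$\int_X(1-\tau_x)\,dx\le\gamma. \tag{B.6}$$

*Moments.* Each estimate of $v_j$ has bias at most $CM/(nh_Ja)\le Ckh\le1$. Its fourth-moment norm is at most
$$\bar v_x+1+\frac Ca\sqrt{\frac M{nh_j}}\le C\bar v_x2^{j/2}.$$
Independence and (B.4) give $\|\prod_j\hat P_j\|_4\le(C\bar v_x)^{Ck}$. Replacing the mean of each estimate by $v_j$, one factor at a time, shows that $\mathrm E\prod_j\hat P_j$ differs from $\prod_jP_j(v_j)$ by at most $(C\bar v_x)^{Ck}h$. With (B.5), these bounds yield
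$$\|T_x(\lambda)\|_4\le e^{Ck},\qquad\tau_x\Big|\mathrm E\prod_j\hat P_j-\prod_jP_j(v_j)\Big|\le e^{Ck}h. \tag{B.7}$$

*Approximation error.* Put
$$\eta_x=\sum_jm_j^2|v_j|+\omega|S_{h_J}r(x)-r(x)|.$$
We claim that
$$\tau_x\Big|e^{\mathrm i\lambda S_hr(x)}\prod_jP_j(v_j)-e^{\mathrm i\lambda r(x)}\Big|\le C\min(1,\eta_x). \tag{B.8}$$
If all $v_j\le1$, this follows from Lemma 1, because $\prod_j(1+1/m_j)\le C$ and $S_hr-a\sum_jv_j=S_{h_J}r$. Otherwise $\eta_x>1$ and $\bar v_x>1$. Then (B.5) gives $\tau_x|\prod_jP_j(v_j)|\le\tau_x(C\bar v_x)^{Ck}\le1$ for large $\Lambda$, which proves the claim.

Since $m_j^2\le4\cdot2^{j/2}$ and $k2^{-J}\le1$, (B.1) gives
$$\int_X\eta_x\,dx\le\frac{Ch^s}a\Big(\sum_j2^{-j/2}+1\Big)\le\frac C\Lambda. \tag{B.9}$$

We also need a bound proportional to $\varepsilon$. Let $X_0$ consist of the points $x\in A\cap X$ such that $|B\cap I|\le|I|/3$ for every interval $I$ containing $x$. The Hardy–Littlewood weak-type inequality gives $|X\setminus X_0|\le C\varepsilon$. For $x\in X_0$ and $t\le h$, we have $|g|\le Ct^s$ on $[x,x+t]$, for the following reasons.

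- Under (M), the interval $[x+t,x+2t]$ contains a point $x'\in A$. Hence $p_\theta(x)\le p\le p_\theta(x')$ on $[x,x+t]$.
- Under (H), the Taylor polynomial of $g$ at $x$ is bounded by $Ct^s$ on at least two thirds of $[x,x+t]$. By Remez's inequality (Borwein and Erdélyi, 1995), the maximum modulus of a polynomial of fixed degree on an interval is at most a constant times its supremum on such a subset.

Consequently, for $x\in X_0$,
$$|S_tr(x)-r(x)|\le Ct^{s-1}|B\cap[x,x+t]|+Cat.$$
The integral of the right side is at most $C(\varepsilon t^s+at)$. Repeating the calculation in (B.9) gives $\int_{X_0}\eta_x\,dx\le C(\varepsilon+h)$. Therefore
$$\int_X\min(1,\eta_x)\,dx\le C\min(1/\Lambda,\ \varepsilon+h). \tag{B.10}$$

### B.4 *The maximizer*

In the corrected version, put $\bar B=B$ and $\bar r=r$. In the plain version, let $\bar B$ be the set of $x$ for which $[x,x+h]$ meets the intervals covering $B$. Put $\bar r=S_hr$ on $\bar B$ and $\bar r=r$ elsewhere, and note that $\tau_x=1$ and $\omega|S_hr-r|\le Ckh$ off $\bar B$.

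In both versions, $|\bar B|\le(1+\gamma)\varepsilon$ and $\bar r=p_\theta-p_{\tilde\theta}$ off $\bar B$. The bounds (B.6) and $\|T_x\|_4\le e^{Ck}$ also hold in both. By (B.3), (B.7), (B.8), and (B.10), for large $\Lambda$,
$$\rho:=\sup_{|\lambda|\le\omega}\int_X\big|\mathrm ET_x(\lambda)-\tau_xe^{\mathrm i\lambda\bar r(x)}\big|\,dx\le\min(\gamma,C\varepsilon)+\zeta,\qquad\zeta=e^{Ck}\sqrt h. \tag{B.11}$$

Next let $\mathcal N=\hat Q-\mathrm E\hat Q$. The variables $T_x,T_{x+4h},T_{x+8h},\dots$ are independent. Write an integral over $X$ as an integral of sums along such progressions. The fourth-moment bound for sums of independent centered variables then gives, for deterministic $|f|\le1$,
$$\Big\|\int_Xf(x)(T_x-\mathrm ET_x)\,dx\Big\|_4\le e^{Ck}\sqrt h.$$
Hence each derivative of $\mathcal N$ of order $\nu\le d+1$ has fourth-moment norm at most $\omega^\nu e^{Ck}\sqrt h$ on the ball $|\vartheta-\tilde\theta|\le a$.

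Let $W$ be the supremum of $|\nabla\mathcal N|/\omega$ on this ball. On the unit ball, Sobolev's inequality bounds the supremum of a function by a constant times the sum of the $L_4$ norms of its derivatives of order at most $d$. Rescaling and using $a\omega=k$, we get $\|W\|_4\le e^{Ck}\sqrt h$. Put $V=\zeta+kW$, so that
$$a\|V\|_4\le e^{Ck}/\sqrt n. \tag{B.12}$$

Let $\delta=|\hat\theta-\theta|\le2a$ and
$$I=\int_{X\setminus\bar B}\tau_x\big[1-\chi\{\omega(p_\theta-p_{\hat\theta})\}\big]\,dx.$$
Since $\hat Q(\hat\theta)\ge\hat Q(\theta)$, the quantity $I$ is at most the combined increase, from $\theta$ to $\hat\theta$, of three terms. These are the integral over $X\cap\bar B$, the remainder controlled by (B.11), and $\mathcal N$. Using $0\le\chi\le1$ for one bound and differentiating in $\vartheta$ for the other, we obtain
$$I\le|\bar B|+2\rho+2kW\le\varepsilon+3\gamma+2V,\qquad I\le C\omega\delta(\varepsilon+V). \tag{B.13}$$
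Also $\int_{X\setminus\bar B}\tau_x\,dx\ge1-\varepsilon-3\gamma\ge1/2$.

Suppose that $V\le\gamma$. The first bound in (B.13) gives
$$\int_0^1\chi\{\omega(p_\theta-p_{\hat\theta})\}\,dx\ge1-2\varepsilon-8\gamma\ge\gamma.$$
By (C2) and $\chi(t)\le4/t^2$, this forces $\omega\delta\le C$. By (C2) again, $|p_\theta-p_{\hat\theta}|\ge c\delta$ outside a set of measure $1/4$. Since $1-\chi(t)\ge c\min(t^2,1)$, it follows that $I\ge c(\omega\delta)^2$. The second bound in (B.13) now yields $\delta\le C(\varepsilon+V)/\omega$.

If instead $V>\gamma$, then $\delta\le2aV/\gamma$. In either case $\delta\le C\varepsilon/\omega+CaV$. Together with (B.2) and (B.12), this proves the proposition. ∎

## Appendix C: Upper Bounds in Theorem 1

Let $k(D)=\max[1,\lfloor\log(e+D)/(12C_1)\rfloor]$. Then $k(D)\ge c\log(e+D)$ and
$$e^{6C_1k(D)}\le C(e+D)^{1/2}\le C\{1+D/\log^2(e+D)\}. \tag{C.1}$$

For the corrected version, $\varepsilon^2/(knh)=n^{-1}D_2k^{-(2s+2)/(2s+1)}$. Proposition 1 with $k=k(D_2)$ gives the bound corresponding to the second term of the minimum in (1).

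If $\bar h\varepsilon/K\ge n^{-1/2}$, the plain version with $h=\bar h\varepsilon/K$ and $k=k(D_1)$ gives the bound corresponding to the first term. Otherwise $D_1\ge\bar hD_2$, and the second term is already at most a constant times the first. In each case $k\le\log n$, as required.

For adaptation we use the selection principle of Lepski (1990), in the form given by Goldenshluger and Lepski (2011). Let $\hat\theta_k$, $1\le k\le\log n$, be the corrected estimators. They do not depend on $\varepsilon$. Let $b_k$ be their bias bounds in Proposition 1, which decrease in $k$, and put
$$t_k=e^{3C_1k}/\sqrt n,\qquad\Xi=\max_k(|\hat\theta_k-\theta|-b_k-t_k)_+ .$$
The inequality $(z-t)_+^2\le z^4/t^2$ gives $\mathrm E\Xi^2\le n^{-1}\sum_ke^{-2C_1k}\le1/n$.

Choose $\hat k$ to minimize $H_k+2t_k$, where
$$H_k=\max_{k'\ge k}(|\hat\theta_k-\hat\theta_{k'}|-2t_{k'})_+\le2b_k+2\Xi.$$
For every $k$,
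$$|\hat\theta_{\hat k}-\hat\theta_k|\le H_{\min(k,\hat k)}+2t_{\max(k,\hat k)}\le2(H_k+2t_k).$$
Hence $|\hat\theta_{\hat k}-\theta|\le5(b_k+t_k+\Xi)$. Take $k=k(D_2)$ and apply (C.1). ∎

## Appendix D: Lower Bounds in Theorems 1 and 3(a)

For any design, two parametric curves whose parameters are $c/\sqrt n$ apart give laws with Kullback–Leibler divergence at most $Cc^2$. This proves the bound $c/n$. For the remaining term, put
$$D=\min(D_1,D_2),\quad k=\lceil\log(e+D)\rceil,\quad h=\max\{\varepsilon/K,(k/n)^{1/(2s+1)}\},\quad a=c_1\sqrt{k/(nh)},$$
with $c_1$ small. Then $h\le1$, $a\le c_1h^s$, and $\varepsilon^2/h\le D\le e^k$.

*Matching moments.* Let $\varepsilon'=\varepsilon/120$, $t^0=0$, and $t^1=\varepsilon'/k$. For a real polynomial $P$ of degree at most $k$, Bernstein's inequality states that $|P'(t)|\le k(1-t^2)^{-1/2}\max_{[-1,1]}|P|$. Thus $|P(t^1)-P(0)|\le2\varepsilon'\max_{[-1,1]}|P|$.

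By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-1,1]$, of total variation at most $2\varepsilon'$, with $\int P\,d\sigma=P(t^1)-P(0)$ for all such $P$. Its positive and negative parts have equal mass $\mu\le\varepsilon'$. The probability measures
$$\nu_0=\frac{\delta_{t^0}+\sigma_+}{1+\mu},\qquad\nu_1=\frac{\delta_{t^1}+\sigma_-}{1+\mu}$$
have the same first $k$ moments, and $\nu_b(\{t^b\})\ge1-\varepsilon'$ for $b=0,1$. Their higher moments differ by at most $3\varepsilon'$.

*The curves.* Take a smooth $\psi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_j\psi(\cdot-j)=1$. Let $\psi_j(x)=\psi(x/h-j)$. At most $3/h$ of these functions are nonzero on $[0,1]$. Fix an interior point $\theta^0$ of $\Theta$ and a unit vector $u$, and put
$$\theta^1=\theta^0+at^1u,\qquad\varphi=\frac{p_{\theta^1}-p_{\theta^0}}{at^1},\qquad p=p_{\theta^0}+a\varphi\sum_jt_j\psi_j,\quad|t_j|\le1.$$
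For $b=0,1$,
$$p-p_{\theta^b}=a\varphi\sum_j(t_j-t^b)\psi_j. \tag{D.1}$$
This function has Hölder norm of order $s$ at most $Cah^{-s}\le Cc_1$. For small $c_1$, the pairs $(p,\theta^b)$ therefore satisfy both (M) and (H), and $p$ is bounded away from 0 and 1.

Let $n_j$ count the subjects with $\psi_j(x_l)>0$, and call $j$ *heavy* if $n_j>8nh/\varepsilon$. Since $\sum_jn_j\le2n$, at most $\varepsilon/(4h)$ indices are heavy. For equally spaced doses, $n_j\le3nh$ and none is heavy.

Under prior $b$, set $t_j=0$ for heavy $j$ and draw the other $t_j$ independently from $\nu_b$. By Markov's inequality, with probability at least $0.9$, no more than $\varepsilon/(4h)$ of the drawn values differ from $t^b$. On this event, (D.1) vanishes outside at most $\varepsilon/(2h)\le K$ intervals of length $2h$. Hence $(p,\theta^b)\in\mathcal P(\varepsilon,K)$.

*Indistinguishability.* We pass from prior 0 to prior 1 in two steps, changing first the even coefficients and then the odd ones. Given the coefficients of one parity, those of the other parity affect disjoint sets of subjects.

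Fix one such set, belonging to an index $j$ that is not heavy. Let $q_l$ be its response probabilities at $t_j=0$, and put $z_l=a\varphi(x_l)\psi_j(x_l)$. The likelihood ratio of $t_j=t$ to $t_j=0$ is
$$\prod_l\left\{1+t\,\frac{z_l(Y_l-q_l)}{q_l(1-q_l)}\right\}=\sum_mt^m\mathcal H_m.$$
At $t_j=0$, the $\mathcal H_m$ are orthogonal and $\mathrm E\mathcal H_m^2\le v^m/m!$, where
$$v=\sum_l\frac{z_l^2}{q_l(1-q_l)}\le Ca^2n_j.$$
Choose $c_1$ so small that $v\le k/e^2$. For equally spaced doses this choice does not depend on $\varepsilon$. For general doses it depends on $\varepsilon$ but not on the design.

The likelihood ratio averaged over $\nu_0$ is at least $1/2$, because of the atom at zero. The $\chi^2$ divergence of the $\nu_1$ mixture from the $\nu_0$ mixture is therefore at most
$$2(3\varepsilon')^2\sum_{m>k}\frac{v^m}{m!}\le18\varepsilon'^2e^{-k}.$$
Summing over the sets of subjects, each step has Kullback–Leibler divergence at most $54\varepsilon'^2e^{-k}/h\le0.004$. By Pinsker's inequality, the two marginal laws of the data are within total variation distance $0.1$.

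Any test between the priors thus has error probabilities summing to at least $0.9$. Discarding the two exceptional prior events leaves at least $0.7$. For every estimator, some member of $\mathcal P(\varepsilon,K)$ therefore has $|\hat\theta-\theta|\ge at^1/2$ with probability at least $0.35$. Finally,
$$(at^1)^2=\frac{c\,\varepsilon^2}{knh}=\frac cn\min\left\{\frac{D_1}k,\ \frac{D_2}{k^{(2s+2)/(2s+1)}}\right\},$$
and $k\le2\log(e+D_j)$ for $j=1,2$. ∎

## Appendix E: Proofs of Theorems 2 and 3(b)

*Proof of Theorem 2.* The estimator (2) is the projection of $p_{\hat\theta}(x)$ onto the band. When the band covers $p$, we have $|\hat p-p|\le\min(|p_{\hat\theta}-p|,2b)$. On $A$, also $|p_{\hat\theta}-p|\le C|\hat\theta-\theta|$. Failure of coverage adds at most $1/n$ to the risk. This proves the upper bounds.

For the converse, let $\mathcal L=\int_A(\check p-p_\theta)^2\,dx$. By Markov's inequality, $|\check p-p_\theta|\le\sqrt{\mathcal L/\gamma}$ on a set of measure at least $1-\varepsilon-\gamma\ge1/2+\gamma$. Lemma 2, with $y=\check p$ and $f_\vartheta=p_\vartheta$, produces an estimator with $|\tilde\theta-\theta|^2\le C\mathcal L$. The lower bound now follows from Theorem 1. ∎

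*Proof of Theorem 3(b).* Choose $j_0\ge1$ with $2^{-j_0}\le\bar h$, and put $j_1=\lfloor\log_4n\rfloor$. The design uses at most $\sum_jn2^{-j}\le n$ subjects.

At level $j$, call a stratum *spoiled* if its dose lies in $B$, or if its observed response rate differs from the true rate by more than $2^j/\sqrt{\gamma n}$. By Chebyshev's inequality, the expected spoiled fraction is at most $\varepsilon_0+\gamma$. The strata are independent, so the fraction exceeds $\varepsilon_0+2\gamma$ with probability at most $\exp(-2\gamma^22^j)$.

Apply Lemma 2 with $h=2^{-j}$, taking $y$ and $f_\vartheta$ on each stratum to be the observed and the parametric response rates at its dose. This gives estimators $\tilde\theta_j$ with
$$\Pr(|\tilde\theta_j-\theta|>\rho_j)\le\exp(-2\gamma^22^j),\qquad\rho_j=C2^j/\sqrt n.$$

Let $\hat\jmath$ be the smallest $j$ such that $|\tilde\theta_j-\tilde\theta_{j'}|\le2\rho_{j'}$ for all $j<j'\le j_1$, and put $\hat\theta=\tilde\theta_{\hat\jmath}$. Let $j^*$ be one more than the largest level at which $|\tilde\theta_j-\theta|>\rho_j$, with $j^*=j_0$ if there is no such level.

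If $j^*\le j_1$, then $\hat\jmath\le j^*$ and $|\hat\theta-\theta|\le3\rho_{j^*}$. If $j^*=j_1+1$, then $\rho_{j^*}\ge c$, and compactness of $\Theta$ gives $|\hat\theta-\theta|\le C\rho_{j^*}$. Therefore
$$\mathrm E|\hat\theta-\theta|^2\le\frac Cn\Big\{4^{j_0}+\sum_j4^j\exp(-2\gamma^22^j)\Big\}\le\frac Cn .\qquad∎$$

## References

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. New York: Springer.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics* **39,** 1012–1041.

Carpentier, A., Delattre, S., Roquain, E., and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *The Annals of Statistics* **49,** 272–294.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *The Annals of Statistics* **39,** 1608–1632.

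Han, Y., Jiao, J., and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields* **177,** 1243–1294.

Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *Journal of the American Statistical Association* **102,** 495–506.

Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. *IEEE Transactions on Information Theory* **71.**

Lee, Y. K., Mammen, E., Nielsen, J. P., and Park, B. U. (2020). Nonparametric regression with parametric help. *Electronic Journal of Statistics* **14,** 3845–3868.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* **35,** 454–466.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113,** 221–253.

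Mallik, A., Sen, B., Banerjee, M., and Michailidis, G. (2011). Threshold estimation based on a p-value framework in dose-response and regression settings. *Biometrika* **98,** 887–900.

Nottingham, Q. J. and Birch, J. B. (2000). A semiparametric approach to analysing dose–response data. *Statistics in Medicine* **19,** 389–404.

Olkin, I. and Spiegelman, C. H. (1987). A semiparametric approach to density estimation. *Journal of the American Statistical Association* **82,** 858–865.

Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association* **79,** 871–880.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *The Annals of Statistics* **6,** 1122–1137.

Yuan, Y. and Yin, G. (2011). Dose–response curve estimation: A semiparametric mixture approach. *Biometrics* **67,** 1543–1554.

Zhou, Y. (2026). Black-box assisted regression: Phase transitions and minimax optimality. arXiv:2606.25743.
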